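\documentclass{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ox}{\otimes}
\newcommand{\id}{\mathbf{1}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\kb}[2]{|#1\rangle\langle#2|}
\newcommand{\av}[1]{\langle#1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rad}{rad}
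\DeclareMathOperator{\vspan}{span}

\begin{document}

\title{Perfect Quantum Communication from Channels\\
with Almost No Classical Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two quantum channels with no zero-error capacity can jointly transmit a
qubit perfectly. We show that this can happen even when each channel
remains almost useless once errors are tolerated. For every
$\varepsilon>0$ and every $q$ there are two finite-dimensional channels,
each with \emph{ordinary} classical capacity at most $\varepsilon$ and
zero-error classical capacity exactly zero, such that a \emph{single}
joint use transmits $q$ qubits with \emph{no error}. One of the two can
be given zero private capacity, but not both. We also determine which
patterns of zero-error superactivation occur among several channels. For
any monotone access structure there are channels such that every
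authorised set transmits $q$ qubits perfectly in one use, whilst every
other set has no zero-error classical capacity. If the channels are
partitioned into two unauthorised groups, both groups can in addition be
given ordinary classical capacity at most $\varepsilon$. The proof
combines a de Finetti bound obtained from the Petz map with additive
combinatorics and algebraic geometry.
\end{abstract}

\section{Introduction}
The unassisted capacities of a quantum channel form a hierarchy. At the
top is the classical capacity $C$, which asks only for classical bits,
over arbitrarily many uses, with an error that vanishes in the limit.
Below it lie the private and quantum capacities $P$ and $Q$, and the
zero-error classical and quantum capacities $C_0$ and $Q_0$. The most
demanding task of all is to send quantum information with no error in
one use of the channel.

Channels that fail at one of these tasks may succeed together. Smith and
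Yard discovered this \emph{superactivation} for $Q$~\cite{SY}. Cubitt,
Chen and Harrow established it for $C_0$~\cite{CCH}, and Duan for its
one-shot version~\cite{Duan}. Recently it has been found for
$P$~\cite{ZW,UHE}. Cubitt and Smith showed that the effect can cross
levels of the hierarchy: two channels with $C_0=0$ can jointly send a
qubit perfectly in one use~\cite{CS}. Shirokov and Shulman gave small
examples of the one-shot version~\cite{SS}, and Shirokov gave three
channels that superactivate the one-shot zero-error quantum capacity
although no two of them do~\cite{Shirokov}.

Vanishing zero-error capacity is, however, a weak notion of uselessness.
A channel arbitrarily close to the identity can have $C_0=0$. It is
therefore natural to ask whether the effect of Ref.~\cite{CS} can span
the \emph{whole} hierarchy. A channel with $C=0$ is constant, so the
strongest possibility is that two channels with arbitrarily small $C$
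jointly provide a perfect quantum channel.

There are two obstacles. The first is to bound the regularised capacity
of each channel by an argument that does not also apply to the pair.
Hastings' counterexample~\cite{Hastings} concerns the one-shot Holevo
information $\chi$. So does Wang's recent construction of a channel with
small $\chi$ and large $C$~\cite{Wang}, where additivity of $C$ itself is
recorded as open. The regularised violation of Collins and
Youn~\cite{CY} is in an infinite-dimensional commuting-operator model. In
the examples of Refs.~\cite{LWZG,SmSm}, one channel has small classical
capacity but its partner is an erasure channel with large classical
capacity. The second obstacle is exactness. Coding reduces an error
probability but does not remove it, so no violation of additivity,
however large, implies a zero-error statement by itself. Every pair of
Kraus operators of the two channels must be corrected.

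Here we overcome both. We construct channels with
\begin{equation}
  C(\cE_1),\,C(\cE_2)\le\varepsilon,\qquad C_0(\cE_1)=C_0(\cE_2)=0,
\end{equation}
such that one use of $\cE_1\ox\cE_2$ transmits any prescribed number of
qubits perfectly. This contains the superactivation of Ref.~\cite{CS}. It
also shows that every capacity lying between $Q_0$ and $C$ is
non-additive, on one and the same pair of channels. We then go beyond
pairs, and prove that monotonicity is the only restriction on which
subsets of a collection of channels can communicate with zero error. For
more than two channels, the bound on the ordinary capacity is obtained
for two complementary unauthorised sets of our choice, and not for all
unauthorised sets at once.

The construction uses many copies of a matrix algebra, called blocks,
placed in generic position inside one register. The first channel reveals
slightly more than half of the Pauli operators of one random block of one
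random register, where ``half'' refers to the dimension of a binary
subspace. The second reveals slightly less than half of every block of
every register. The Chinese remainder theorem makes the two pieces
overlap, whichever random choices occur. The overlap lets the receiver
undo a random Pauli operator that the second channel applies to the
message, much as in Refs.~\cite{Duan,SmSm}. The two capacities are small
for different reasons. For the second channel we bound the output purity.
For the first we show that its outputs are too shareable to serve as a
quantum reference for one another.

The paper is organised as follows. Section~\ref{sec:prelim} collects the
facts we need. Section~\ref{sec:sufficient} gives conditions on the
blocks that suffice for perfect transmission with small capacities, and
Section~\ref{sec:existence} shows that random blocks satisfy them.
Section~\ref{sec:exact} removes the remaining zero-error capacity and
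proves the main theorem. Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Channels and Capacities}
All spaces are finite-dimensional and logarithms are to base two. We
write $\MM_d$ for the $d\times d$ matrices, $\pi$ for the maximally mixed
state, and $\av{X}_\rho=\tr\rho X$. The norm $\|\cdot\|$ is the operator
norm.

The \emph{graph} of a channel with Kraus operators $K_i$ is
$\cG(\cN)=\vspan\{K_i^\dagger K_j\}$. It is an operator system, that is,
a self-adjoint subspace containing $\id$, and every operator system is
the graph of a channel~\cite{Duan,DSW,SS}. The graph of a tensor product
is the tensor product of the graphs. The graph of a mixture in which the
receiver is told which channel acted is the sum of the graphs. A subspace
is transmitted perfectly iff every element of the graph compresses to a
scalar on it~\cite{KL}.

A subspace $\cT\subseteq\MM_d$ is \emph{transitive} if there are no
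non-zero vectors $u,w$ with $\bra{u}X\ket{w}=0$ for all $X\in\cT$. Then
$C_0(\cN)=0$ iff all tensor powers of $\cG(\cN)$ are
transitive~\cite{SS}. Transitivity survives enlarging $\cT$, multiplying
it on either side by invertible matrices, and tensoring it with a full
matrix algebra. We write $\cT^\circ$ for the annihilator of $\cT$ under
the bilinear pairing $\tr XY^T$. Up to normalisation, this pairing is the
expectation of $X\ox Y$ in the maximally entangled state $\Phi$.

A state on $AZ$ is \emph{$k$-extendible} if it is the marginal of a state
on $AZ^k$ that is invariant under permuting the copies of $Z$. These sets
decrease to the separable states as $k\to\infty$~\cite{CKMR}. A channel
is $k$-extendible if it is the marginal of a channel with $k$ symmetric
outputs. The property is closed under tensor products. For $k\ge2$ it
implies antidegradability, and hence $P=Q=0$.

We use three standard facts about entropies. First, the coding theorem
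for classical information gives, for any state $\omega$,
\begin{equation}\label{eq:radius}
  C(\cN)\le\sup_r\frac1r\max_\rho
  D\bigl(\cN^{\ox r}(\rho)\,\|\,\omega^{\ox r}\bigr),
\end{equation}
and $C(\cN^{\ox r})=rC(\cN)$. Second, if two states on $BZ$ satisfy
$\frac12\|\tau-\tau'\|_1=t$, their conditional entropies $S(B|Z)$ differ
by at most
\begin{equation}\label{eq:afw}
  2t\log\dim B+(1+t)\,h_2\Bigl(\frac{t}{1+t}\Bigr),
\end{equation}
where $h_2$ is the binary entropy~\cite{Winter}. This bound is concave
and increasing in $t$. Third, $C$ is continuous on the channels between
two fixed spaces~\cite{LS}.

\subsection{Pauli Operators}
The Hermitian Pauli operators $U_z$ on $N$ qubits are indexed by
$z\in\FF_2^{2N}$. They satisfy $U_zU_{z'}=(-1)^{[z,z']}U_{z'}U_z$, where
$[\cdot,\cdot]$ is the symplectic form, and $\sum_zU_z\ox U_z$ is $2^N$
times the swap. For a subspace $W$, let $W^\perp$ be its symplectic
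complement and $\rad W=W\cap W^\perp$. The map
\begin{equation}
  \Pi_W(\rho)=2^{-N}\sum_{z\in W}\av{U_z}_\rho U_z
  =\EE_{x\in W^\perp}\,U_x\rho\,U_x
\end{equation}
is a channel, whose graph is spanned by the $U_x$ with $x\in W^\perp$.

\begin{lemma}\label{lem:pauli}
  (i) For any subspace $W$,
  \begin{equation}
    \Bigl\|\sum_{z\in W}U_z\ox U_z\Bigr\|^2\le|W|\,|\rad W|.
  \end{equation}
  (ii) Let $P,P'$ be joint eigenprojectors for isotropic subspaces
  $L,L'$, and let the form have rank $r$ on $L\times L'$. Then
  $\|PP'\|^2\le2^{-r}$.
\end{lemma}
\begin{IEEEproof}
  The product of $U_z\ox U_z$ and $U_{z'}\ox U_{z'}$ is
  $(-1)^{[z,z']}U_{z+z'}\ox U_{z+z'}$. The square of the sum in (i) is
  therefore $|W|\sum_{z\in\rad W}U_z\ox U_z$. For (ii), $P'$ is an
  average of operators $\pm U_z$ over $z\in L'$. Moreover $PU_zP=0$
  unless $z\in L^\perp$, which holds for a fraction $2^{-r}$ of $L'$.
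\end{IEEEproof}

For a unit vector $\varphi$ of $n$ qubits, put
$u(\varphi)=2^{-n}\sum_a\av{U_a}_\varphi^4\le1$. We need one deep result,
the inverse theorem for this quantity. It is due to Bao, van Dordrecht
and Helsen~\cite[Proposition~12 and Theorem~22]{BDH} and
to the authors of Refs.~\cite{ABD,MT}, following Arunachalam and
Dutt~\cite{AD}. It rests on the polynomial Freiman--Ruzsa
theorem~\cite{GGMT}.
\begin{theorem}\label{thm:inverse}
  There is an absolute constant $0<c\le1$ such that
  $u(\varphi)^{1/8}\le c^{-1}\max_s|\av{s|\varphi}|^c$ for every $n$ and
  every unit vector $\varphi$, where $s$ ranges over stabiliser states.
\end{theorem}

\section{Sufficient Conditions for Perfect Transmission}
\label{sec:sufficient}
We begin by reducing the problem to three conditions on a family of
bilinear forms. Throughout, $n$ is a sufficiently large power of two,
$d=2^n$, $V=\FF_2^{2n}$, and
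\begin{equation}\label{eq:parameters}
  \begin{gathered}
    f=n^{24},\qquad k=n^{48},\qquad G=n^{50},\\
    K=8nGf^2,\qquad \mu=24n/G.
  \end{gathered}
\end{equation}
The exponents have not been optimised.

\begin{definition}
  A \emph{block system} is a family of bilinear forms $B_{vw}$ on $V$,
  for $1\le v<w\le f$. We extend it by $B_{wv}(b,a)=B_{vw}(a,b)$ and
  $B_{vv}=[\cdot,\cdot]$.
\end{definition}
A block system is an alternating form on $V^f$. Write its matrix as
$\Omega+\Omega^T$. The map $x\mapsto(x,\Omega x)$ embeds $V^f$ in the
Pauli labels of $2nf$ qubits, and carries this form to the symplectic
form. We call these qubits a \emph{register} $A$; its dimension is
$d_A=d^{2f}$. Let $\iota_v$ be the embedding of the $v$th copy of $V$,
and put $V_J=\sum_{v\in J}\iota_vV$.

Each block generates a copy of $\MM_d$. Thus there is a unital
$*$-homomorphism $\theta_v:\MM_d\to\MM_{d_A}$ with
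$U_{v,a}:=\theta_v(U_a)=\pm U_{\iota_va}$. A state $\rho$ of the register
has a marginal $\rho_v$ on each block, defined by
$\tr\rho_vX=\tr\rho\,\theta_v(X)$. Different blocks do not commute. Let
$\Sigma$ be the matrix of their commutation signs, with entries
$(-1)^{B_{vw}(a,b)}$, indexed by the pairs $(v,a)$ and $(w,b)$ with
$a,b\ne0$.

The conditions we need are the following:
\begin{subequations}\label{eq:conditions}
\begin{gather}
  \Bigl\|\sum_v\theta_v(P_v)\Bigr\|\le4
  \ \text{ for all projectors $P_v$ of rank $\le K$},\label{eq:low-rank}\\
  \|\Sigma\|\le nd\sqrt f,\label{eq:signs}\\
  \sum_{|J|\ge2}\mu^{|J|}\,|\rad V_J|^{1/2}\le\mu.\label{eq:radicals}
\end{gather}
\end{subequations}
We assume them for the rest of this section. Given a state $\rho$, let
$P_v$ project onto the eigenvalues of $\rho_v$ that are at least $1/K$.
Then \eqref{eq:low-rank} gives
\begin{equation}\label{eq:spikes}
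  \sum_v\tr\rho_vP_v\le4,\qquad \sum_v\tr\rho_v^2\le4+f/K\le5.
\end{equation}

\subsection{The Channels}
Identify $V$, as a vector space, with the pairs $a=(e,y)$, where
$e=e(a)\in\FF_2^2$ and $y\in\FF_2[x]$ has degree less than $2n-2$. Choose
uniformly an irreducible polynomial $p$ of degree $s$ and a linear map
$\beta:\FF_2^2\to\FF_2[x]/(p)$, and form the subspace
\begin{equation}
  \{(e,y):y\equiv\beta(e)\bmod p\}.
\end{equation}
A vector with $e\ne0$ lies in it with probability $2^{-s}$. A non-zero
$y$ has at most $2n/s$ irreducible factors of degree $s$, out of at least
$2^s/2s$ such polynomials. Hence every $a\ne0$ lies in the subspace with
probability at most $4n2^{-s}$.

We write $W$ for the random subspace with $s=n-1-\log G$, and $W'$ for
the one with $s=n-1+\log G$. For $a\neq0$,
\begin{equation}\label{eq:hash}
  \Pr[a\in W]\le\frac{8nG}{d},\qquad \Pr[a\in W']\le\frac{8n}{Gd}.
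\end{equation}
The two polynomials have different degrees, so they are coprime, and the
degrees sum to $2n-2$. The Chinese remainder theorem then gives, for
\emph{every} possible $W$ and $W'$,
\begin{equation}\label{eq:crt}
  \forall e\in\FF_2^2\ \ \exists y:\quad (e,y)\in W\cap W'.
\end{equation}

We define three channels. Each reports all of its random choices to the
receiver.
\begin{itemize}
\item $\cM$ acts on one register. It chooses $v$ uniformly, chooses $W$,
  and applies $\Pi_{\iota_vW}$.
\item $\cX$ acts on $k$ registers. It chooses one uniformly, applies
  $\cM$ to it, and discards the others.
\item $\cY$ acts on a message qubit and $k$ registers. It chooses an
  independent copy $W'_{jv}$ of $W'$ for each register $j$ and block $v$,
  and applies $\Pi_{\hat W}$. Here $\hat W$ is spanned by the labels of
  the operators $U_{e(a)}\ox U_{v,a}^{(j)}$ with $a\in W'_{jv}$. The first
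  factor acts on the message qubit and the second on register $j$.
\end{itemize}
The channel $\cX$ is $k$-extendible: deal the registers to $k$ receivers
in a random order and apply $\cM$ to each. If $\cT=\cG(\cM)$, then
\begin{equation}\label{eq:graphX}
  \cG(\cX)=\sum_{j=1}^k\MM_{d_A}^{\ox(j-1)}\ox\cT\ox\MM_{d_A}^{\ox(k-j)},
\end{equation}
whose annihilator is $(\cT^\circ)^{\ox k}$.

\begin{lemma}\label{lem:exact}
  The graph of $\cY$ satisfies
  \begin{equation}\label{eq:graphY}
    \cG(\cY)\subseteq\id\ox\MM_{d_A}^{\ox k}+\MM_2\ox(\cT^\circ)^{\ox k}.
  \end{equation}
  One use of $\cX\ox\cY$ transmits a qubit perfectly.
\end{lemma}
\begin{IEEEproof}
  The graph of $\cY$ is spanned by the Pauli operators
  $U_{e'}\ox U_{z_1}\ox\dots\ox U_{z_k}$ whose label lies in some
  $\hat W^\perp$. Suppose $e'\ne0$, and that $z_j\in(\iota_vW)^\perp$ for
  some $j$, $v$ and $W$. Choose $e$ with $[e,e']=1$, and use
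  \eqref{eq:crt} to find $a=(e,y)\in W\cap W'_{jv}$. Our operator then
  anticommutes with $U_e\ox U_{v,a}^{(j)}$, a contradiction. So no
  $U_{z_j}$ is among the Pauli operators spanning $\cT$. Distinct Pauli
  operators annihilate each other under the pairing, which proves
  \eqref{eq:graphY}.

  Encode $\ket\xi$ as $\ket\xi\ox\ket\Phi$, with $\ket\xi$ in the message
  qubit and $\Phi$ shared between the registers of the two channels.
  After tensoring with $\cG(\cX)$, the first summand of \eqref{eq:graphY}
  compresses to scalars on this code and the second to zero.
\end{IEEEproof}

\subsection{The Capacity of $\cY$}
For an operator $\sigma$ on two systems, let $h(\sigma)$ be its largest
expectation in a product state. If $\sigma$ is a sum of products of
positive operators, which we call separable, then
$h(\sigma^{\ox r})\le h(\sigma)^r$. This well-known fact
(cf.~\cite{HM}) follows by conditioning on one tensor factor at a time,
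which leaves the others in a mixture of product states.

\begin{lemma}\label{lem:Y}
  $C(\cY)\le k\log(1+6\mu)=O(1/n)$.
\end{lemma}
\begin{IEEEproof}
  Let $\rho$ be an input to $r$ uses, and take $\omega=\cY(\pi)$ in
  \eqref{eq:radius}. Let $\mathbf a$ assign a vector of $V$ to each block
  of each of the $rk$ registers, and let $|\mathbf a|$ count its non-zero
  entries. It determines a Pauli operator $U_{\mathbf a}$ on the
  registers, and a Pauli operator $U_{e(\mathbf a)}$ that acts on at most
  $|\mathbf a|$ of the message qubits. We bound the entropy by the
  purity, apply Jensen's inequality, and use \eqref{eq:hash}. This gives
  \begin{multline}
    D\bigl(\cY^{\ox r}(\rho)\|\omega^{\ox r}\bigr)\\
    \le\log\sum_{\mathbf a}\Bigl(\frac{8n}{Gd}\Bigr)^{|\mathbf a|}
    \av{U_{e(\mathbf a)}\ox U_{\mathbf a}}_\rho^2.
  \end{multline}

  Measure each message qubit in an independent random Pauli basis. Let
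  $\rho_\xi$ be the state of the registers given the bases and outcomes
  $\xi$. The bases match $U_{e(\mathbf a)}$ on its support with
  probability at least $3^{-|\mathbf a|}$. Conditioning on this event and
  using convexity,
  \begin{equation}
    \av{U_{e(\mathbf a)}\ox U_{\mathbf a}}_\rho^2
    \le3^{|\mathbf a|}\,\EE_\xi\av{U_{\mathbf a}}_{\rho_\xi}^2.
  \end{equation}
  The sum above is therefore at most
  $\EE_\xi\tr[\sigma^{\ox rk}(\rho_\xi\ox\rho_\xi)]$, where
  \begin{equation}
    \sigma=\sum_{J\subseteq\{1,\dots,f\}}(\mu/d)^{|J|}
    \sum_{z\in V_J}U_z\ox U_z.
  \end{equation}
  Allowing zero entries within $J$ has only added non-negative terms.

  Let $F_v$ swap the two copies of block $v$. Then
  $\sigma=\id+\mu\sum_vF_v+E$, where $\|E\|\le\mu$ by
  Lemma~\ref{lem:pauli}(i) and \eqref{eq:radicals}. Put
  $\sigma_+=(1+\mu)\id+\mu\sum_vF_v$. Each $\id+F_v$ is separable and
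  $f\mu\le1$, so $\sigma_+$ is separable and $\pm\sigma\le\sigma_+$. This
  two-sided inequality passes to tensor powers. Finally,
  $\tr\rho_v\rho'_v\le\frac12(\tr\rho_v^2+\tr\rho_v'^2)$, so
  \eqref{eq:spikes} gives $h(\sigma_+)\le1+6\mu$. The sum is thus at most
  $(1+6\mu)^{rk}$, and $k\mu=24/n$.
\end{IEEEproof}

\subsection{The Capacity of $\cX$}
Each use of $\cX$ must be analysed in the presence of the outputs of all
the other uses. These form a $k$-extendible system of unbounded
dimension. General de Finetti theorems in trace norm need $k$ to grow as
a power of a local dimension~\cite{CKMR,JWX}, which is exponential in $n$
here. The logarithmic bounds of Ref.~\cite{BH} require restricted
measurements. We prove instead a bound for one observable at a time, in
which the dimension is replaced by the norm of a sign matrix. The idea is
that the Petz map~\cite{Petz} can double the number of copies of $Z$
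whilst hardly changing their mean.

\begin{lemma}\label{lem:definetti}
  Let $H=\sum_\alpha U_\alpha\ox y_\alpha$ act on $AZ$, where the
  $y_\alpha$ are Hermitian and the $U_\alpha$ are Hermitian Pauli
  operators with
  $U_\alpha U_\beta=\Sigma_{\alpha\beta}U_\beta U_\alpha$. Suppose that
  \begin{equation}
    \|H\|\le2,\qquad
    \|\Sigma\|\,\Bigl\|\sum_\alpha y_\alpha^2\Bigr\|\le g,\qquad g\ge1.
  \end{equation}
  Let $\lambda_k$ and $\lambda_{\rm sep}$ be the largest expectations of
  $H$ in $k$-extendible and separable states. If $k\ge16g$ is a power of
  two, then
  \begin{equation}
    \lambda_k\le\lambda_{\rm sep}+70\,(g/k)^{1/4}.
  \end{equation}
\end{lemma}
\begin{IEEEproof}
  It suffices to prove $\lambda_k\le\lambda_{2k}+11(g/k)^{1/4}$, and then
  sum over $k,2k,4k,\dots$. Let $\rho$ be a permutation-invariant state
  on $AZ^k$. By continuity we may assume it has full rank. Choose a power
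  of two $t$ with $\sqrt{k/g}\le t<2\sqrt{k/g}$, so that $4\le t\le k$.
  Divide the copies of $Z$ into $t$ groups of size $r=k/t$. Let $\sigma$
  be the state of groups 1 and 2, and $\sigma_1$ that of group 1. The
  Petz map is the channel $\cR$ from one group to two whose adjoint is
  \begin{equation}
    \cR^*(X)=\sigma_1^{-1/2}\tr_2[\sigma^{1/2}X\sigma^{1/2}]\,
    \sigma_1^{-1/2}.
  \end{equation}
  It satisfies $\cR(\sigma_1)=\sigma$.

  Fix a Hermitian $y$ on $Z$. Let $Y_i$ be its mean over group $i$, and
  put $\bar Y=(Y_1+Y_2)/2$ and $\delta=\cR^*(\bar Y)-Y_1$. We first show
  that
  \begin{equation}\label{eq:delta}
    \av{\delta^2}\le48\av{y^2}/r.
  \end{equation}
  Write $s=\av{Y_i^2}$, $b=\av{Y_iY_j}$ for $i\ne j$, and $\Delta=s-b$.
  By symmetry, $0\le\Delta=(\av{y^2}-b)/r\le2\av{y^2}/r$.

  Give the Hermitian operators on groups 1 and 2 the inner product
  $(X,X')=\tr\sigma^{1/2}X\sigma^{1/2}X'$, and similarly for group 1
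  alone. In both cases $(X,X)\le\av{X^2}$. For these inner products
  $\cR^*$ is the adjoint of $X\mapsto X\ox\id$. Hence
  $\cP=\cR^*(\cdot)\ox\id$ is positive semidefinite. It is also unital
  and completely positive, so its spectral radius is one and
  $0\le\cP\le1$.

  Let $X_3=\sigma^{-1/2}\tr_3[\rho_{123}Y_3]\,\sigma^{-1/2}$, so that
  $(X,X_3)=\av{X\ox Y_3}$ for all $X$. The map $Y_3\mapsto X_3$ is
  unital, completely positive and preserves expectations. The
  Kadison--Schwarz inequality therefore gives $(X_3,X_3)\le s$. Since
  $(\bar Y,\bar Y)\le s$ and $(\bar Y,X_3)=b$, the vector $\bar Y-X_3$
  has squared length at most $2\Delta$. Also
  \begin{equation}
    (X_3,\cP X_3)\ge2(\cR^*X_3,Y_1)-(Y_1,Y_1)\ge2b-s,
  \end{equation}
  where the middle expression uses the inner product of group 1. Thus
  $(X_3,(1-\cP)X_3)\le2\Delta$, and $(1-\cP)X_3$ also has squared length
  at most $2\Delta$. Writing $\bar Y=X_3+(\bar Y-X_3)$, we obtain
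  \begin{equation}
    \av{\cR^*(\bar Y)\ox Y_3}=b-(\bar Y,(1-\cP)X_3)\ge b-4\Delta.
  \end{equation}
  Kadison--Schwarz also gives $\av{\cR^*(\bar Y)^2}\le s$, so
  $\av{(\cR^*(\bar Y)-Y_3)^2}\le10\Delta$. As
  $\av{(Y_1-Y_3)^2}=2\Delta$, we get $\av{\delta^2}\le24\Delta$. This
  proves \eqref{eq:delta}.

  Now apply $\cR$ to every group and permute the $2k$ outputs at random.
  This produces a $2k$-extendible state, and changes the expectation of
  $H$ by $\av{E_1}$. Here
  $E_i=\sum_\alpha U_\alpha\ox\delta_\alpha^{(i)}$, and
  $\delta_\alpha^{(i)}$ is the operator $\delta$ for $y_\alpha$, acting
  on group $i$. Since $\cR^*$ is unital and completely positive,
  $\|E_i\|\le4$. By symmetry,
  \begin{equation}
    \av{E_1}^2\le\Bigl\langle\Bigl(\frac1t\sum_iE_i\Bigr)^2\Bigr\rangle
    \le\frac{16}{t}+|\av{E_1E_2}|.
  \end{equation}
  Operators on different groups commute. So, if $\psi$ purifies $\rho$,
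  \begin{equation}
    \av{E_1E_2}=\sum_{\alpha,\beta}\Sigma_{\alpha\beta}
    \av{U_\beta\delta_\beta^{(2)}\psi\,|\,U_\alpha\delta_\alpha^{(1)}\psi}.
  \end{equation}
  Its modulus is at most
  $\|\Sigma\|\sum_\alpha\av{\delta_\alpha^2}\le48g/r$. Hence
  $\av{E_1}^2\le112\sqrt{g/k}$, as required.
\end{IEEEproof}

\begin{lemma}\label{lem:X}
  $C(\cX)=O(1/n)$.
\end{lemma}
\begin{IEEEproof}
  Take $\omega=\cX(\pi)$ in \eqref{eq:radius}. By the chain rule, the
  relative entropy for $r$ uses is
  $\sum_iD(\rho_{B_iZ}\|\omega\ox\rho_Z)$, where $B_i$ is the $i$th
  output and $Z=B_1\cdots B_{i-1}$. Condition on the register $A$
  selected in use $i$. Since $\cX^{\ox(i-1)}$ is $k$-extendible, so is
  $\rho_{AZ}$.

  Given $v$ and $W$, the output is maximally mixed and uncorrelated
  outside block $v$. On that block and $Z$ it is
  $\tau_{vW}=(\Pi_W\ox\mathrm{id})(\rho_{vZ})$. The $i$th term is thus
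  the average of $n-S(B|Z)_{\tau_{vW}}$, where $B$ consists of $n$
  qubits. By \eqref{eq:afw}, it suffices to show that
  \begin{equation}\label{eq:hiding}
    \EE_{v,W}\|\tau_{vW}-\pi\ox\rho_Z\|_1=O(n^{-2}).
  \end{equation}

  Let $Y_{vW}=\sum_aU_a\ox y_{vWa}$ be Hermitian contractions attaining
  these trace norms. Taking the normalised partial trace of $Y_{vW}^2$
  gives $\sum_ay_{vWa}^2\le\id$. The left side of \eqref{eq:hiding} is
  $\tr\rho_{AZ}H$, where
  \begin{equation}
    \begin{gathered}
      H=\sum_v\sum_{a\ne0}U_{v,a}\ox y_{va},\\
      y_{va}=f^{-1}\,\EE_W\bigl[1_{a\in W}\,y_{vWa}\bigr].
    \end{gathered}
  \end{equation}
  The operator $H$ is an average of differences of contractions, so
  $\|H\|\le2$. The operator Cauchy--Schwarz inequality gives
  $y_{va}^2\le f^{-2}\Pr[a\in W]\,\EE_Wy_{vWa}^2$. Hence
  $\sum y_{va}^2\le8nG/(df)$. By \eqref{eq:signs},
  Lemma~\ref{lem:definetti} applies with $g=8n^2G/\sqrt f=8n^{40}$, and
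  its error term is $O(n^{-2})$.

  It remains to bound $\lambda_{\rm sep}$, which is at most
  $\max_\rho\EE_{v,W}\|\Pi_W(\rho_v)-\pi\|_1$. Split $\rho_v$ into
  $\rho_vP_v$ and $\rho'_v=\rho_v(\id-P_v)$. By \eqref{eq:spikes}, the
  first part contributes at most $8/f$. The squared trace norm
  contributed by the second is at most
  $\sum_{a\in W\setminus\{0\}}(\tr\rho'_vU_a)^2$. By \eqref{eq:hash},
  this has mean at most $8nG\tr\rho_v'^2\le8nG/K=f^{-2}$. So
  $\lambda_{\rm sep}\le9/f$.
\end{IEEEproof}

Lemmas~\ref{lem:exact}, \ref{lem:Y} and~\ref{lem:X} together prove the
following.
\begin{theorem}\label{thm:sufficient}
  Suppose a block system satisfies \eqref{eq:conditions}. Then $C(\cX)$
  and $C(\cY)$ are $O(1/n)$, but one use of $\cX\ox\cY$ transmits a qubit
  perfectly.
\end{theorem}

\section{Existence of Block Systems}\label{sec:existence}
We now choose the forms $B_{vw}$, $v<w$, independently and uniformly. We
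show that each condition in \eqref{eq:conditions} holds \emph{with high
probability}, meaning with probability tending to one as $n\to\infty$.
Let $\kappa_{vw}$ be the size of the kernel of $B_{vw}$.

\begin{lemma}\label{lem:easy}
  With high probability, \eqref{eq:signs} and \eqref{eq:radicals} hold,
  and $\kappa_{vw},\,|\rad V_{\{v,w\}}|\le f^3$ for all $v\ne w$.
\end{lemma}
\begin{IEEEproof}
  Fix $J$ and a non-zero $a=(a_v)_{v\in J}$. If only one component is
  non-zero, $a$ is not in the radical. Otherwise, consider the random
  functional on $V_J$ given by pairing with $a$. It is uniform on an
  affine space, whose direction annihilates exactly those $b$ with
  $a_v\ox b_w=b_v\ox a_w$ for all $v<w$. The only solutions are $b=0$ and
  $b=a$. The functional thus vanishes with probability at most $2/|V_J|$,
  and $\EE|\rad V_J|\le3$. The left side of \eqref{eq:radicals} therefore
  has mean at most $4f^2\mu^2=96\mu/n$.

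  The events that distinct non-zero vectors lie in the kernel of $B_{vw}$
  are pairwise independent. So $\kappa_{vw}$ has mean at most 2 and
  variance at most 1. Markov's inequality now gives all the claims
  except \eqref{eq:signs}.

  The block-diagonal part of $\Sigma$ has norm at most $d$. The rest is a
  sum of independent, centred Hermitian matrices $\Sigma^{vw}$, one for
  each pair $v<w$. The matrix $(-1)^{B_{vw}(a,b)}$ has norm
  $d\sqrt{\kappa_{vw}}$, so
  \begin{equation}
    \EE\Bigl\|\sum_{v<w}(\Sigma^{vw})^2\Bigr\|
    \le d^2\,\EE\max_v\sum_{w\ne v}\kappa_{vw}\le3fd^2.
  \end{equation}
  In the last step we bounded the largest deviation from the mean by the
  square root of the sum of all squared deviations. For Hermitian
  matrices $A_i$ of size $N$ and independent signs $\epsilon_i$, the
  matrix Khintchine inequality~\cite{Tropp} states that
  $\EE\|\sum\epsilon_iA_i\|\le(2\ln(2N)\,\|\sum A_i^2\|)^{1/2}$. After
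  symmetrisation it gives $\EE\|\Sigma\|=O(d\sqrt{nf})$, and
  \eqref{eq:signs} follows by Markov's inequality.
\end{IEEEproof}

Condition \eqref{eq:low-rank} is harder. It concerns arbitrary
projectors, which are far too numerous for a union bound. We use
Theorem~\ref{thm:inverse} to reduce it to stabiliser states, which can be
counted.

Fix a block $v$. For $w\ne v$ define $T_w:V\to V$ by
$[a,T_wb]=B_{vw}(a,b)$. The operators $U_{v,T_wb}$ and $U_{w,b}$ commute,
so
\begin{equation}
  \tilde U_{w,b}=U_{v,T_wb}\,U_{w,b}
\end{equation}
is a Hermitian Pauli operator, and it commutes with all of block $v$. As
$b$ varies, the labels of these operators fill the symplectic complement
of $\iota_vV$ in $V_{\{v,w\}}$. This complement has the same radical as
$V_{\{v,w\}}$.

\begin{lemma}\label{lem:pair}
  Suppose $\kappa_{vw},\,|\rad V_{\{v,w\}}|\le f^3$. For all unit vectors
  $\varphi,\varphi'$,
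  \begin{equation}
    \|\theta_v(\kb\varphi\varphi)\,\theta_w(\kb{\varphi'}{\varphi'})\|^8
    \le f^6\,u(\varphi)\,u(\varphi').
  \end{equation}
\end{lemma}
\begin{IEEEproof}
  Call the two projectors $P$ and $P'$. Expanding $P'$ in Pauli operators
  gives $PP'P=PZ$, where
  \begin{equation}
    Z=d^{-1}\sum_b\av{U_b}_{\varphi'}\av{U_{T_wb}}_\varphi\,
    \tilde U_{w,b}.
  \end{equation}
  In any state, Lemma~\ref{lem:pauli}(i) gives
  $\sum_b\av{\tilde U_{w,b}}^2\le df^{3/2}$. Also, by Cauchy--Schwarz,
  \begin{equation}
    \sum_b\av{U_b}_{\varphi'}^2\av{U_{T_wb}}_\varphi^2
    \le d\sqrt{\kappa_{vw}\,u(\varphi)\,u(\varphi')}.
  \end{equation}
  Hence
  $\|PP'\|^4\le\|Z\|^2\le f^3\sqrt{u(\varphi)u(\varphi')}$.
\end{IEEEproof}

For distinct blocks $t,v,w$, consider the expression
\begin{multline}
  X(\varphi_1,\varphi_2,\varphi_3,\varphi_4)\\
  =\theta_t(\kb{0}{\varphi_1})\,\theta_v(\kb{\varphi_2}{\varphi_3})\,
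   \theta_w(\kb{\varphi_4}{0}),
\end{multline}
which is linear or antilinear in each argument.

\begin{lemma}\label{lem:stabiliser}
  With high probability, $\|X(s_1,s_2,s_3,s_4)\|\le2^{-n/48}$ for all
  distinct $t,v,w$ and all stabiliser states $s_1,\dots,s_4$.
\end{lemma}
\begin{IEEEproof}
  Let $L_i$ be the Lagrangian subspace of $s_i$. Let $r_1$ be the rank of
  $B_{tv}$ on $L_1\times L_2$, and $r_2$ that of $B_{vw}$ on
  $L_3\times L_4$. The commutation of $\tilde U_{t,a}$ with
  $\tilde U_{w,b}$ is given by the form $B_{tw}(a,b)+[T_ta,T_wb]$. Let
  $r_3$ be its rank on $L_1\times L_4$.

  Lemma~\ref{lem:pauli}(ii) bounds $\|X\|^2$ by $2^{-r_1}$ and by
  $2^{-r_2}$. For a third bound, consider the $a\in L_1$ with
  $T_ta\in L_2$. They form a subspace of codimension $r_1$ in $L_1$, on
  which the $\tilde U_{t,a}$ commute. Each such $\tilde U_{t,a}$ commutes
  with block $v$, and acts as a sign when inserted between the first two
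  factors of $X$. We may therefore insert a joint eigenprojector of these
  operators there without changing $X$. In the same way we may insert,
  between the last two factors, a joint eigenprojector of the
  $\tilde U_{w,b}$ with $b\in L_4$ and $T_wb\in L_3$. Both projectors
  commute with the middle factor, so they can be brought together. Hence
  $\|X\|^2\le2^{-(r_3-r_1-r_2)}$.

  For fixed blocks and Lagrangians, $r_1,r_2,r_3$ are the ranks of
  independent uniform $n\times n$ matrices. Each is at most $n/8$ with
  probability at most $2^{-3n^2/4}$. There are at most $2^{n(n+3)/2}$
  Lagrangians. Except with probability
  \begin{equation}
    f^3\,2^{2n^2+6n}\,2^{-9n^2/4},
  \end{equation}
  one of the three ranks always exceeds $n/8$. In that case one of $r_1$,
  $r_2$ and $r_3-r_1-r_2$ exceeds $n/24$.
\end{IEEEproof}

\begin{theorem}\label{thm:existence}
  With high probability, a random block system satisfies
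  \eqref{eq:conditions}.
\end{theorem}
\begin{IEEEproof}
  Assume the conclusions of Lemmas~\ref{lem:easy}
  and~\ref{lem:stabiliser}. Only \eqref{eq:low-rank} remains. Put
  $\gamma=2^{-n/384}$. Call a vector $\eta$ \emph{flat} if $\|\eta\|\le1$
  and $|\av{s|\eta}|\le\gamma$ for every stabiliser state $s$. For
  non-zero flat $\eta$, Theorem~\ref{thm:inverse} gives
  $\|\eta\|\,u(\eta/\|\eta\|)^{1/8}\le\gamma^c/c$. Each argument of $X$
  is adjacent to an argument from another block. By
  Lemma~\ref{lem:pair}, if one argument is flat and the others have norm
  at most 2, then $\|X\|\le8f\gamma^c/c$.

  Any unit vector can be written as $\sum_i\alpha_is_i+\eta$, with $\eta$
  flat and $\sum_i|\alpha_i|\le1/\gamma$. To see this, keep subtracting
  the component along any stabiliser state whose overlap with the
  remainder exceeds $\gamma$. Each step lowers the squared norm by
  $|\alpha_i|^2\ge\gamma|\alpha_i|$. The sum $\sum_i\alpha_is_i$ has norm
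  at most 2. Replacing the four arguments by these sums, one at a time,
  we find that for all unit vectors
  \begin{equation}
    \|X\|\le32f\gamma^c/c+\gamma^{-4}2^{-n/48}=2^{-\Omega(n)}.
  \end{equation}
  The same bound therefore holds for a product of rank-one projectors
  from three distinct blocks.

  Now let $R_v=\theta_v(P_v)$ with $P_v$ of rank at most $K$. Put
  $R=\sum_vR_v$ and $\lambda=\|R\|$. Then
  \begin{equation}
    R^3=\sum_{t,v,w\ \rm distinct}R_tR_vR_w+2R^2+\sum_vR_vRR_v-2R.
  \end{equation}
  The first sum has norm at most $f^3K^32^{-\Omega(n)}\le1$, because $f$
  and $K$ are polynomial in $n$. Also $\sum_vR_vRR_v\le\lambda R$. Hence
  $\lambda^3\le1+3\lambda^2$, which forces $\lambda<4$.
\end{IEEEproof}

\section{Superactivation for Any Access Structure}\label{sec:exact}
The channels $\cX$ and $\cY$ have small capacity, but we have not shown
that their zero-error capacities vanish. The genericity argument of
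Refs.~\cite{CCH,CS} produces graphs with this property, but gives no
control of the ordinary capacity. To combine the two, we need to make a
graph generic whilst moving the channel only slightly.

Let $\cN$ have Kraus operators $K_i$, and let
$\Theta(X)=\sum_sG_s^\dagger XG_s$ be a unital completely positive map on
its input. Define $\cN_\Theta$ by the Kraus operators
$\sum_s\ket s\ox K_iG_s$. Then
\begin{equation}\label{eq:upgrade}
  \cG(\cN_\Theta)=\Theta(\cG(\cN)).
\end{equation}
Take the $G_s$ from the square root of the Choi matrix of $\Theta$. As
$\Theta\to\mathrm{id}$ they tend to multiples of $\id$, so $\cN_\Theta$
tends to $\cN$ with a fixed pure state appended to its output.

Call a subspace of $\MM_N$ \emph{balanced} if it and its annihilator both
have dimension at least $2N-1$. The next lemma adapts the argument of
Refs.~\cite{CCH,CS} to several independent subspaces.

\begin{lemma}\label{lem:generic}
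  Let $\cT_1,\dots,\cT_p$ be balanced operator systems. There are unital
  completely positive maps $\Theta_i$, arbitrarily close to the identity,
  with the following property. For every choice of
  $\cS_i\in\{\Theta_i(\cT_i),\Theta_i(\cT_i)^\circ\}$ and all $r_i\ge0$,
  the space $\bigotimes_i\cS_i^{\ox r_i}$ is transitive.
\end{lemma}
\begin{IEEEproof}
  Fix the choices and the $r_i$, and first let the $\Theta_i$ range over
  all invertible complex-linear maps. Non-transitivity is the existence
  of a point $(\bra u,\ket w)$, in a product of projective spaces, that
  solves equations regular in the $\Theta_i$. It is therefore a
  Zariski-closed condition on the $\Theta_i$.

  This closed set is proper. The Hankel matrices in $\MM_N$ have
  dimension $2N-1$, so we can choose $\Theta_i$ to make $\cS_i$ contain
  them. They include $\nu(z)\nu(z)^T$ for all $z\in\mathbb C$, where
  $\nu(z)=(1,z,\dots,z^{N-1})^T$. On tensor products of such matrices,
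  with a separate variable for each factor, $\bra uX\ket w$ is a product
  of two non-zero polynomials. It cannot vanish identically.

  The Hermiticity-preserving maps are a real form of the space of linear
  maps, so the closed set meets them in a set of measure zero. There are
  countably many such sets to avoid, and the completely positive maps
  have interior points arbitrarily close to the identity. Choose good
  $\Theta_i$ among these, and make them unital by conjugating with
  $\Theta_i(\id)^{-1/2}$. This multiplies each $\cS_i$ by invertible
  matrices, so transitivity is unaffected.
\end{IEEEproof}

Both $\cT=\cG(\cM)$ and $\cG(\cY)$ are balanced. Indeed,
$\dim\cT\ge d_A^2/d^2\ge2d_A$. Next, consider the Pauli operators whose
commutation with each block is a non-zero functional of $e(a)$ alone.
There are $3^fd_A$ of them, and they lie in $\cT^\circ$ because every $W$
contains all values of $e$. For $\cY$, the input dimension is $2d_A^k$.
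Since $|\hat W|\le d_A^k$, its graph has dimension at least $4d_A^k$. By
\eqref{eq:graphY}, the annihilator of its graph contains
$U_e\ox\cT\ox\MM_{d_A}^{\ox(k-1)}$ for each $e\ne0$, and so has dimension
at least $6d_A^{2k-1}\ge4d_A^k$.

When $\cM$ is perturbed, $\cY$ must be adjusted to keep the code exact.
\begin{lemma}\label{lem:repair}
  For every unital completely positive $\Theta$ sufficiently close to the
  identity, there is a unital completely positive $\Theta'$ with
  \begin{equation}\label{eq:repair}
    \cG(\cY_{\Theta'})\subseteq\id\ox\MM_{d_A}^{\ox k}
    +\MM_2\ox\bigl(\Theta(\cT)^\circ\bigr)^{\ox k}.
  \end{equation}
  It can be chosen so that $\Theta'\to\mathrm{id}$ as
  $\Theta\to\mathrm{id}$.
\end{lemma}
\begin{IEEEproof}
  Define $\Xi$ by $\tr\Xi(X)\Theta(Y)^T=\tr XY^T$. It preserves
  Hermiticity, tends to the identity with $\Theta$, and maps $\cT^\circ$
  onto $\Theta(\cT)^\circ$. Put $\Lambda=\mathrm{id}_2\ox\Xi^{\ox k}$
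  and, for $0<\tau<1$,
  \begin{equation}
    \Theta'(X)=(1-\tau)\Lambda(X)
    +\av{X}_\pi\bigl(\id-(1-\tau)\Lambda(\id)\bigr).
  \end{equation}
  This map is unital. Its second term acts trivially on the message
  qubit, so \eqref{eq:graphY} and \eqref{eq:upgrade} imply
  \eqref{eq:repair}. When $\Xi$ is the identity, $\Theta'$ has a positive
  definite Choi matrix. For each $\tau$ it is therefore completely
  positive for all $\Theta$ close enough to the identity. Let $\tau$ tend
  to zero sufficiently slowly.
\end{IEEEproof}

An \emph{access structure} on $\{1,\dots,m\}$ is a family of non-empty
subsets, called \emph{authorised}, that is closed under taking supersets.
For channels $\cE_1,\dots,\cE_m$ we write
$\cE_I=\bigotimes_{i\in I}\cE_i$. The sets with $Q_0(\cE_I)>0$ always
form an access structure, as do those with $C_0(\cE_I)>0$. Our main
result includes the converse.

\begin{theorem}\label{thm:main}
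  Fix an access structure on $\{1,\dots,m\}$, an integer $q\ge1$ and
  $\varepsilon>0$. There are finite-dimensional channels
  $\cE_1,\dots,\cE_m$ such that:
  \begin{itemize}
  \item If $I$ is authorised, one use of $\cE_I$ transmits $q$ qubits
    perfectly.
  \item If $I$ is not authorised, $C_0(\cE_I)=0$.
  \end{itemize}
  If a partition of $\{1,\dots,m\}$ into two unauthorised sets
  $\Gamma_1,\Gamma_2$ is given, we may also require that:
  \begin{itemize}
  \item $C(\cE_{\Gamma_1})\le\varepsilon$,
    $C(\cE_{\Gamma_2})\le\varepsilon$ and $P(\cE_{\Gamma_1})=0$.
  \end{itemize}
\end{theorem}
\begin{IEEEproof}
  By taking tensor powers and replacing $\varepsilon$ with
  $\varepsilon/q$, we may assume $q=1$. Use
  Theorems~\ref{thm:sufficient} and~\ref{thm:existence} to choose $\cX$
  and $\cY$ with classical capacities less than $2^{-m}\varepsilon/m$.

  For each minimal authorised set $I$ we give one channel to each member
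  of $I$. The channel $\cE_i$ is the tensor product of all those given to
  $i$, and is trivial if there are none. If $|I|=1$, its member gets a
  noiseless qubit. Otherwise, choose distinct members $\ell,h\in I$, the
  \emph{leader} and the \emph{helper}. When the partition is given, $I$
  meets both parts, and we take $\ell\in\Gamma_2$ and $h\in\Gamma_1$.
  When it is not, read $\Gamma_2=\emptyset$ in the next paragraph.

  Each $j\in I\setminus\{\ell\}$ has its own map $\Theta$, and all these
  maps, over all $I$, are supplied together by Lemma~\ref{lem:generic}.
  If $j\in\Gamma_2$, it gets $\cY_\Theta$. Otherwise it gets the channel
  $\cX$ with $\cM_\Theta$ in place of $\cM$. Let $\cS_{Ij}$ be the graph
  of this channel. In the second case, by \eqref{eq:graphX}, $\cS_{Ij}$
  contains $\Theta(\cT)$ tensored with a full matrix algebra, and
  $\cS_{Ij}^\circ=(\Theta(\cT)^\circ)^{\ox k}$.

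  The leader's input is a message qubit, together with a copy $A_j$ of
  the input of each other member $j$. Consider the operator system
  \begin{equation}\label{eq:leader}
    \cS_I=\id\ox\MM+\sum_{j\in I\setminus\{\ell\}}
    \MM_2\ox\cS_{Ij}^\circ\ox\MM.
  \end{equation}
  In each term the first factor acts on the message qubit,
  $\cS_{Ij}^\circ$ acts on $A_j$, and $\MM$ is the full algebra of the
  remaining systems. With probability $1-\eta$, the leader's channel
  applies $\cY_{\Theta'}$ to the message qubit and $A_h$, and discards
  the rest. Here $\Theta'$ comes from Lemma~\ref{lem:repair}, applied to
  the helper's map. With probability $\eta>0$ it applies any channel with
  graph $\cS_I$. It tells the receiver which case occurred. By
  \eqref{eq:repair}, its graph is exactly $\cS_I$.

  To send a qubit with the members of $I$, place it in the message qubit
  and entangle each $A_j$ maximally with the input of $j$. After
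  tensoring with $\bigotimes_j\cS_{Ij}$, the first term of
  \eqref{eq:leader} compresses to scalars on this code and the others to
  zero. This proves the first claim.

  Let $J$ be unauthorised, so that it omits a member of each minimal
  authorised set $I$. If it omits the leader, then $I$ contributes only
  factors $\cS_{Ij}$ to $\cG(\cE_J)$. Otherwise it omits some
  $j_0\ne\ell$. The leader's factor then contains $\cS_{Ij_0}^\circ$
  tensored with full algebras, and the other factors are $\cS_{Ij}$ with
  $j\ne j_0$. In neither case does a perturbed space occur together with
  its own annihilator. By Lemma~\ref{lem:generic}, all tensor powers of
  $\cG(\cE_J)$ are transitive. This proves the second claim.

  Finally, suppose the partition is given. Then $\cE_{\Gamma_1}$ is a
  tensor product of $k$-extendible channels, so its private capacity
  vanishes. Set $\eta=0$ and let all the maps tend to the identity. Up to
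  discarded inputs and fixed outputs, $\cE_{\Gamma_1}$ and
  $\cE_{\Gamma_2}$ tend to tensor powers of $\cX$ and $\cY$ respectively,
  each with at most $m2^m$ factors. These have classical capacity less
  than $\varepsilon$. By continuity, the same holds when we choose first
  the maps close enough to the identity, and then $\eta>0$ small enough.
\end{IEEEproof}

Taking $m=2$, with only $\{1,2\}$ authorised, gives the result announced
in the introduction. The size of the inputs follows from
\eqref{eq:parameters}.
\begin{corollary}\label{cor:two}
  For every $0<\varepsilon\le1$ and $q\ge1$ there are channels
  $\cE_1,\cE_2$, with inputs of $\mathrm{poly}(q/\varepsilon)$ qubits,
  such that:
  \begin{itemize}
  \item Each has classical capacity at most $\varepsilon$, and no
    zero-error classical capacity.
  \item $\cE_1$ has no private capacity.
  \item One use of $\cE_1\ox\cE_2$ transmits $q$ qubits perfectly.
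  \end{itemize}
\end{corollary}

The corollary fails for $\varepsilon=0$, since the channels would be
constant. Its second item cannot be extended to both channels either.
\begin{proposition}
  If $P(\cE_1)=P(\cE_2)=0$, then $Q_0(\cE_1\ox\cE_2)=0$.
\end{proposition}
\begin{IEEEproof}
  Let $\cE^c$ be complementary to $\cE$. Suppose a Hermitian $\Delta$ has
  $\cE^c(\Delta)=0$ but $\cE(\Delta)\ne0$. Then $\tr\Delta=0$, and for
  small $t>0$ the states $\pi\pm t\Delta$ give different outputs but the
  same environment state. Hence $P(\cE)>0$. So $P(\cE)=0$ implies that
  $\cE$ is a linear function of $\cE^c$, and this property passes to
  tensor products. It rules out a perfect code, whose states give the
  same environment state but different outputs.
\end{IEEEproof}

\section{Conclusions}\label{sec:conclusions}
Extreme superactivation does not depend on the fragility of the
zero-error requirement. Two channels can each be arbitrarily poor at the
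easiest unassisted task, and yet together accomplish the hardest one in a
single use. In particular, no inequality of the form
$Q_0(\cE_1\ox\cE_2)\le F(C(\cE_1),C(\cE_2))$ holds for a
dimension-independent function $F$ that is bounded near the origin. For
several channels, every monotone pattern of zero-error superactivation
occurs, simultaneously for classical and quantum information.

Two questions are left open by our methods. We do not know whether both
channels in Corollary~\ref{cor:two} can have ordinary quantum capacity
exactly zero; we obtain $Q(\cE_1)=0$ and $Q(\cE_2)\le\varepsilon$. Nor do
we know whether \emph{every} unauthorised set in Theorem~\ref{thm:main}
can have small ordinary capacity. The two groups in that theorem
correspond to our two ways of bounding a regularised capacity, and
treating more groups appears to need further ones.

\end{document}
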